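# How Fair Can Representative Sortition Be? A Square-Root Law in $k \bmod q$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric model of sortition due to Ebadian, Kehne, Micha, Procaccia and Shah, a panel of $k$ people is drawn from a population of $n$, and each individual pays her distance to the $q$-th closest panelist. They asked how much fairness is compatible with constant representation when $q\le k/2$, and more generally for the Pareto frontier between the two goals. We determine this frontier for all $k$ and $q$: exactly when $q$ divides $k$, and up to absolute constants otherwise. It is governed by the remainder $s=k\bmod q$.

Suppose that everyone must be selected with probability at least $r/n$, where $r\le q+s$; beyond that point representation is known to vanish. If $s=0$, the best worst-case representation is exactly $1/(1+r)$, so their RANDOMREPLACE algorithm cannot be improved. If $s\ge1$, it is $\Theta(\min\{1,sk/r^2\})$, and it is $(2+o(1))sk/r^2$ when $\sqrt{sk}\ll r\ll q$. Hence the best fairness compatible with a fixed representation in $(0,1)$ is $\Theta(1/k)$ if $s=0$ and $\Theta(\min\{q/k,\sqrt{s/k}\})$ otherwise.

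## 1 Introduction

A randomly selected citizens' assembly should resemble the public, and it should give every member of the public a real chance to serve. Ebadian et al. [1] made these two demands quantitative. Individuals lie in a metric space, and each is charged the distance to her $q$-th closest panelist. The *representation* of a selection algorithm is the worst-case ratio of the optimal total cost to the algorithm's expected total cost. The algorithm has *fairness* at least $r/k$ if it always selects each individual with probability at least $r/n$.

For $q\le k/2$ the demands conflict. Ebadian et al. showed that fairness above $(q+s)/k$, where $s=k\bmod q$, forces representation $0$. Their algorithm RANDOMREPLACE achieves representation $1/(1+r)$ with fairness $r/k$ for $r\le q$. This guarantee is constant only when fairness is $O(1/k)$, and they left open how much fairness constant representation permits. We answer that question and chart the rest of the tradeoff.

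**Our approach.** Up to a factor of 3, an optimal panel can be replaced by $\lfloor k/q\rfloor$ blocks of $q$ seats. The other $s$ seats are *spare*: anyone can take them without displacing a member of a block. Fairness is expensive when it forces a few outliers to displace the representatives of a large group.

A set of $t$ outliers is entitled to $tr/n$ seats on average, so the spare seats can absorb about $sn/r$ outliers. With twice as many, the spare seats overflow with probability $\Omega(r/n)$, and each overflow can harm almost the entire population. This suggests a loss of a factor of about $r^2/(sn)$. We prove this by placing outliers at evenly spaced distances from a large group. We match it with an algorithm that spreads the overflow evenly along the ranking of individuals by cost.

**Our results.** The table shows the best representation achievable with fairness $r/k$. The middle column is for $q\le k/2$; our bounds hold for every $q\le k$.

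| Regime | Ebadian et al. [1] | This paper |
|---|---|---|
| $s=0$, $r\le q$ | at least $\frac1{1+r}$; at most $\frac{k}{q^2}$ when $r=q$ | exactly $\frac1{1+r}$ |
| $s\ge1$, $r\le q+s$ | at least $\frac1{1+r}$ when $r\le q$; no upper bound | $\Theta\big(\min\{1,\frac{sk}{r^2}\}\big)$ |
| $r>q+s$ | $0$ | |

The first row is Theorem 1, and the second follows from Theorems 2 and 3. The hard instances for both rows lie on the real line. In the second row, our algorithm and our impossibility agree in the leading constant when $\sqrt{sk}\ll r\ll q$. Theorem 4 refines that row by also determining, up to constants, how fast representation approaches 1 as fairness decreases. Corollary 1 answers the question about constant representation.

Two consequences are worth singling out.

- *One extra seat can improve representation by an unbounded factor.* Let $r=q\ge2$. With $k=q^2$ seats, the best representation is $1/(q+1)$. With $k=q^2+1$ seats, it is at least $1/5$.
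- *Large populations help if there is a spare seat.* If $s\ge1$ and $n\ge(q+s)^2/s$, representation $1/5$ is achievable all the way to the fairness threshold $(q+s)/k$. If $s=0$, large populations are the worst case.

For $k/2<q<k$, we obtain constant representation with fairness $\sqrt{(k-q)/k}$, and this order is optimal in the worst case over $n$. The random-dictator algorithm of [1] guarantees constant representation with fairness $(k-q+1)/k$.

**Related work.** The closest work is [1]. The simplest case of our lower-bound construction is the instance from their Theorem 5 with the population redistributed, and our algorithm borrows the swap step of RANDOMREPLACE. The reduction of a panel to $\lfloor k/q\rfloor$ blocks is due to Kumar and Raichel [2] and Caragiannis, Shah and Voudouris [3]; we use the greedy procedure from Lemma 1 of [3]. The transfers in our Lemma 3 are the classical ones from majorization theory [4].

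Later work on metric sortition has mostly studied other objectives. Ebadian and Micha [5] and Kellerhals and Peters [6] combine perfect fairness with approximate core guarantees, and Kalayci and Micha [7] study proportionality over a sequence of panels. Caragiannis, Micha and Peters [8] evaluate the decision that a panel makes. Høgsgaard et al. [9] interpolate between a given fair lottery and a welfare-maximizing mechanism, with RANDOMREPLACE as the fair lottery in an experiment. We know of no published improvement on the bounds of [1] in the table.

## 2 Preliminaries

We use the model of [1]. An *instance* is a population $N=[n]=\{1,\dots,n\}$, with $n\ge k$, together with a metric $d$. A *panel* is a $k$-subset of $N$. For $q\in[k]$, let $\mathsf{top}_q(i,P)$ be the $q$ members of $P$ closest to $i$, with ties broken arbitrarily. Let $c_q(i,P)$ be the distance from $i$ to the farthest of them. The social cost is $\mathrm{SC}(P)=\sum_i c_q(i,P)$, and $\mathrm{OPT}=\min_P\mathrm{SC}(P)$.

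As in the constructions of [1], individuals may share a location. This is only a convenience. Adding $\varepsilon$ to all distances between distinct individuals preserves the triangle inequality and raises each social cost by at most $n\varepsilon$.

Throughout, we write
$$k=mq+s\quad\text{with } 0\le s<q,\qquad L=q+s.$$

**Fairness:** For real $r\in(0,k]$, a distribution over panels is *$r$-fair* if it selects each individual with probability at least $\rho=r/n$. An algorithm has fairness at least $r/k$ if its output is $r$-fair on every instance.

**Representation:** It is convenient to work with the reciprocal of representation, which we call the *price*:
$$\pi_n(r)=\sup_{d\text{ on }[n]}\ \min_{\mathcal D\ r\text{-fair}}\frac{\mathbb E_{P\sim\mathcal D}[\mathrm{SC}(P)]}{\mathrm{OPT}},\qquad \pi(r)=\sup_{n\ge k}\pi_n(r).$$
Here $0/0=1$, and the dependence on $k$ and $q$ is suppressed. A selection algorithm receives $d$ as input, so the best representation achievable with fairness at least $r/k$ is $1/\pi(r)$. Lower bounds on the price therefore apply regardless of running time.

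We use two results from [1].

**Fact 1** ([1, Theorem 4]). *RANDOMREPLACE$_q$, applied to an optimal panel, is $q$-fair and has expected social cost at most $(q+1)\mathrm{OPT}$.*

**Fact 2** ([1, Theorem 3]). *If $q\le k/2$ and $r>L$, then $\pi(r)=\infty$.*

When $q>k/2$ we have $L=k$. So in all cases it remains to study $0<r\le L$.

## 3 Representation without Spare Seats

When $q$ divides $k$, the guarantee of RANDOMREPLACE is exactly optimal.

**Theorem 1.** *If $s=0$ and $0<r\le q$, then $\pi(r)=\lim_{n\to\infty}\pi_n(r)=1+r$.*

We state the construction for arbitrary $s$, since Section 4 uses it too.

**Lemma 1.** *Let $g\in[m]$, $h\ge1$ and $n\ge k$ be integers such that*
$$z:=\Big\lfloor\frac{n-(m-g)q}{g}\Big\rfloor-h\ \ge\ q.$$
*There is an instance on the real line with $n$ individuals, including a set $O$ of $gh$ outliers, such that $\mathrm{OPT}\le gh(h+1)/2$ and every panel $P$ satisfies*
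$$\mathrm{SC}(P)\ge z\,(|P\cap O|-s).\tag{1}$$
*Consequently,*
$$\pi_n(r)\ge\frac{2z\,(gh\rho-s)}{gh(h+1)}.\tag{2}$$

*Proof.* Create $m$ groups on the line, with members of different groups at distance at least $zgh$. Of these, $m-g$ groups consist of $q$ individuals at one point. Each of the other $g$ groups has a *core* of $z$ individuals at one point, and $h$ outliers at distances $1,2,\dots,h$ to its right. This uses at most $n$ individuals; put any others in the first core.

A panel containing $q$ non-outliers from every group has social cost at most $g(1+\dots+h)$. This bounds $\mathrm{OPT}$.

Now fix a panel $P$. If some group has fewer than $q$ seats, its members pay at least $zgh$, and (1) holds. Otherwise group $j$ has $q+s_j$ seats, where $s_j\ge0$ and $\sum_js_j=s$. Let $o_j$ of these seats be held by outliers, and put $e_j=o_j-s_j$.

Suppose $e_j>0$. The panelists at distance less than $e_j$ from core $j$ are its $q-e_j$ seated members and at most $e_j-1$ outliers. Thus every member of this core pays at least $e_j$, and
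$$\mathrm{SC}(P)\ge z\sum_j\max\{e_j,0\}\ge z\,(|P\cap O|-s).$$
An $r$-fair distribution has $\mathbb E|P\cap O|\ge gh\rho$, which gives (2). □

*Proof of Theorem 1.* With probability $r/q$, run the algorithm of Fact 1; otherwise return an optimal panel. This is $r$-fair and has expected cost at most $(1+r)\mathrm{OPT}$. Hence $\pi_n(r)\le1+r$ for every $n$.

For $n>k$, apply Lemma 1 with $g=h=1$, so that $z=n-k+q-1$ and $\mathrm{OPT}\le1$. A panel containing the outlier costs at least $z$, by (1). Any other panel costs at least 1, which the outlier herself pays. Therefore $\pi_n(r)\ge1+(z-1)r/n$, and this tends to $1+r$. □

## 4 Representation with Spare Seats

From now on, $s\ge1$. Our algorithm SPAREREPLACE starts from a reference panel $P$. It draws a random set of at most $L$ individuals and builds a panel around them. The $s$ drawn individuals who are worst served by $P$ take the spare seats, and the others are swapped in.

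**Theorem 2.** *Let $s\ge1$, $0<r\le L$ and $n\ge k$, and put*
$$\delta=\max\Big\{\frac{\rho^2(1+\rho^2)}{2s},\ \frac1{n-r+s}\Big\}.\tag{3}$$
*For every panel $P$, SPAREREPLACE$_r(P)$ is $r$-fair and has expected social cost at most $(3+n\delta)\,\mathrm{SC}(P)$. In particular,*
$$\pi_n(r)\le4+\frac{r^2}{sn},\tag{4}$$
*and if $n\ge2r$, then also*
$$\pi_n(r)\le5+\Big(1+\frac{r^2}{n^2}\Big)\frac{r^2}{2sn}.\tag{5}$$

Write $c_i=c_q(i,P)$, relabel the individuals so that $c_1\ge\dots\ge c_n$, and set $c_{n+1}=0$. For $S\subseteq N$, let $\theta(S)$ be the $(s+1)$-st smallest label in $S$, or $n+1$ if $|S|\le s$. Thus $\theta(S)$ is the most expensive member of $S$ who does not get a spare seat.

---

**ALGORITHM 1:** SPAREREPLACE$_r$

**Input:** An instance and a reference panel $P$
**Output:** A random panel

1. Label the individuals in nonincreasing order of $c_q(i,P)$.
2. Draw a set $S$ with $|S|\le L$ from the distribution of Lemma 3.
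3. Return the panel $P_S\supseteq S$ of Lemma 2.

---

The first lemma bounds the cost of seating $S$ in terms of $\theta(S)$.

**Lemma 2.** *For every $S\subseteq N$ with $|S|\le L$, there is a panel $P_S\supseteq S$ such that $c_q(j,P_S)\le3c_j+c_{\theta(S)}$ for all $j\in N$.*

*Proof.* Let $T_i=\mathsf{top}_q(i,P)$. Following [3], scan the individuals in nondecreasing order of $c_i$. Make $i$ a *leader* if $T_i$ is disjoint from $T_\ell$ for every earlier leader $\ell$. There are at most $m$ leaders, so the union $Q$ of their sets has size at most $mq$.

Every $j$ has a leader $\ell(j)$, possibly herself, with $c_{\ell(j)}\le c_j$ and $T_j\cap T_{\ell(j)}\ne\emptyset$. The triangle inequality through a common element gives
$$d(j,\ell(j))\le c_j+c_{\ell(j)}.$$

Let $B=\{i\in S:i\ge\theta(S)\}$. Then $|B|\le q$ and $|S\setminus B|\le s$. For each $i\in B\setminus Q$ in turn, let $i$ replace a member of $T_{\ell(i)}$ who is outside $B$ and has not yet been replaced. Such a member exists, because at most $|B\cap Q|+|B\setminus Q|-1\le q-1$ members are unavailable. The resulting set has size $|Q|$ and contains $B$. Add $S\setminus B$, and pad arbitrarily to size $k$ to obtain $P_S$.

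Fix $j$ and let $\ell=\ell(j)$. The surviving members of $T_\ell$ and the replacements of its other members are $q$ distinct panelists. A survivor is within $d(j,\ell)+c_\ell\le3c_j$ of $j$. A replacement $i$ has $\ell(i)=\ell$, so
$$d(j,i)\le d(j,\ell)+d(\ell,i)\le(c_j+c_\ell)+(c_\ell+c_i)\le3c_j+c_{\theta(S)}.\qquad\square$$

We now need a random set $S$ that includes everyone often enough while $\theta(S)$ is rarely small. This problem does not involve the metric.

**Lemma 3.** *With $\delta$ as in (3), there is a random set $S\subseteq[n]$ of size at most $L$ such that*
$$\Pr[i\in S]\ge\rho\quad\text{for all }i\in[n],\qquad\Pr[\theta(S)\le t]\le\delta t\quad\text{for all }t\in[n].$$

*Proof.* We first give every prefix $[t]$ its fair share in total, and then redistribute.

*Step 1: a random window.* Let $\tau\ge s+1$ be a random integer with $\Pr[\tau\le v]=\min\{1,\delta v\}$ for all integers $v\ge s+1$. Put
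$$S_0=[s]\cup\big(\{\tau,\dots,\tau+q-1\}\cap[n]\big).$$
Then $|S_0|\le L$ and $\theta(S_0)=\min\{\tau,n+1\}$, so $S_0$ satisfies the condition on $\theta$. We claim that
$$f(t):=\mathbb E\,|S_0\cap[t]|\ge\rho t\qquad\text{for all }t\in[n].\tag{6}$$
For $t\le s$ we have $f(t)=t$. For $s\le t\le n$, the number of window elements in $[t]$ equals the number of integers $v\in(t-q,t]$ with $v\ge\tau$. Hence
$$f(t)=s+\sum_{v=\max\{s,\,t-q\}+1}^{t}\min\{1,\delta v\}.$$

Let $\delta_0=(1-\sqrt{1-\rho^2})/s$. For $u\in[0,1]$ we have
$$1-\sqrt{1-u}=\frac{u}{1+\sqrt{1-u}}\le\frac{u}{2-u}\le\frac{u(1+u)}2,$$
so $0<\delta_0\le\delta$. Moreover, $(1-\delta_0s)^2=1-\rho^2$, which rearranges to $s-\delta_0s^2/2=\rho^2/(2\delta_0)$.

We prove (6) for $s<t\le L$ by induction. If $\delta t\le1$, then by the AM–GM inequality,
$$f(t)=s+\delta\sum_{v=s+1}^tv\ \ge\ s+\frac{\delta_0(t^2-s^2)}2=\frac{\rho^2}{2\delta_0}+\frac{\delta_0t^2}{2}\ \ge\ \rho t.$$
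If $\delta t>1$, then $f(t)=f(t-1)+1\ge\rho t$.

For $L\le t\le n$, the function $f(t)=s+\sum_{j=0}^{q-1}\min\{1,\delta(t-j)\}$ is concave. We have checked $t=L$, so it suffices to check $t=n$. If $r\le s$, then $f(n)\ge s\ge r$. Otherwise let $w=\lceil r-s\rceil\le q$. For $j\le w-1$ we have $n-j>n-r+s\ge1/\delta$, so the first $w$ summands equal 1. Thus $f(n)\ge s+w\ge r=\rho n$, and (6) is proved.

*Step 2: transfers to cheaper individuals.* Start with $S=S_0$ and write $p_i=\Pr[i\in S]$. We maintain the invariant that $\sum_{i\le t}(p_i-\rho)\ge0$ for all $t$. It holds initially by (6).

Suppose some $p_j<\rho$, and take the smallest such $j$. By the invariant, some $i<j$ has $p_i>\rho$. Let $\varepsilon=\min\{p_i-\rho,\rho-p_j\}$. Since
$$\Pr[i\in S,\ j\notin S]\ge p_i-p_j\ge\varepsilon,$$
we may replace $i$ by $j$ on a part of this event that has probability exactly $\varepsilon$.

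The replacement preserves $|S|$ and cannot decrease $\theta(S)$. It also preserves the invariant: for $t<j$ every summand is still nonnegative, and for $t\ge j$ the sum is unchanged. Each transfer makes at least one more marginal equal to $\rho$, and such marginals are never changed again. After at most $n$ transfers, all marginals are at least $\rho$. □

*Proof of Theorem 2.* The output contains $S$, so it is $r$-fair. By Lemma 3 and summation by parts,
$$\mathbb E[c_{\theta(S)}]=\sum_{t=1}^n(c_t-c_{t+1})\Pr[\theta(S)\le t]\le\delta\sum_{t=1}^nt\,(c_t-c_{t+1})=\delta\,\mathrm{SC}(P).$$
Summing the bound of Lemma 2 over $j$ now gives $\mathbb E[\mathrm{SC}(P_S)]\le(3+n\delta)\mathrm{SC}(P)$.

Take $P$ to be optimal, and note that
$$n\delta=\max\Big\{(1+\rho^2)\frac{r^2}{2sn},\ \frac n{n-r+s}\Big\}.$$
If $n\ge2r$, the second term is at most 2, which gives (5). In general, the first term is at most $r^2/(sn)$. The second is at most $1+r^2/(sn)$, because Cauchy–Schwarz gives
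$$n^2=\big(r+(n-r)\big)^2\le\big(s+(n-r)\big)\Big(\frac{r^2}s+(n-r)\Big).$$
This proves (4). □

Given $P$ and a rational $r$, the output distribution can be computed in polynomial time. The set $S_0$ takes at most $n+1$ values, and each transfer needs to split at most one atom of the distribution. A panel with $\mathrm{SC}(P)\le12\,\mathrm{OPT}$ can also be found in polynomial time [2, Corollary 4.2]. So requiring efficiency costs at most a further constant factor.

The next theorem shows that the term $r^2/(2sn)$ is necessary, including its coefficient.

**Theorem 3.** *Let $s\ge1$ and $0<r\le L$.*

1. *For every $n\ge k$,*
$$\pi_n(r)\ge\Big(1-\frac{5k}{2n}\Big)\frac{r^2}{2sn}.$$
*Hence $\pi_n(r)=(1+o(1))\frac{r^2}{2sn}$ along any sequence of parameters with $n/k\to\infty$ and $r^2/(sn)\to\infty$.*

2. *Along any sequence of parameters with $r/q\to0$ and $r^2/(sk)\to\infty$,*
$$\pi(r)=(1+o(1))\frac{r^2}{2sk}.$$

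*The lower bounds hold on the real line.*

*Proof.* For the first part, let $y=r^2/(sn)$. Since $\pi_n(r)\ge1$, we may assume that $y>2$ and $n>5k/2$.

Let $H=2sn/r$ and apply Lemma 1 with $g=1$ and $h=\lceil H\rceil$. Since $H=2r/y<L$, we have $h\le L$. Thus $z=n-k+L-h\ge n-k\ge q$, as the lemma requires. Also $h\rho-s\ge s$ and $1/H\le k/(2n)$. By (2),
$$\pi_n(r)\ge\frac{2(n-k)s}{(H+1)(H+2)}\ge\frac y2\cdot\frac{1-k/n}{(1+\frac k{2n})(1+\frac kn)}\ge\frac y2\Big(1-\frac{5k}{2n}\Big).$$
The asymptotic formula follows by comparison with (5).

For the second part, eventually $k\ge2r$. Then (5) applies to every $n\ge k$ and gives the upper bound.

For the lower bound, we spread the outliers over all groups, which lets the population be barely larger than the panel. Take
$$g=m,\qquad h=\lceil2sq/r\rceil,\qquad n=k+mh,$$
so that $z=\lfloor k/m\rfloor\ge q$. The assumptions give $h\to\infty$, $h\sim2sq/r$, and $s/r=(sk/r^2)(r/k)\to0$. Therefore $h=o(q)$ and $s=o(k)$, so $n\sim mq\sim k$. It follows that $gh\rho\sim2s$, and (2) yields
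$$\pi(r)\ge(1-o(1))\frac{2qs}{m\,(2sq/r)^2}=(1-o(1))\frac{r^2}{2sk}.\qquad\square$$

For $n\ge8k$, the first part gives
$$\pi_n(r)\ge\frac{r^2}{3sn}.\tag{7}$$
Taking $n=8k$ and comparing with (4) shows that $\pi(r)=\Theta(1+r^2/(sk))$ whenever $s\ge1$ and $r\le L$.

## 5 The Frontier between Representation and Fairness

The preceding estimate does not say how much fairness is available when the target representation is close to 1. The following theorem covers that range as well. Define
$$W_n=\min\{L,\sqrt{sn}\}.$$

**Theorem 4.** *Let $s\ge1$ and $0<r\le L$. For every $n\ge8k$,*
$$\Big(1+\frac r{50W_n}\Big)^2\le\pi_n(r)\le\Big(1+\frac{2r}{W_n}\Big)^2,$$
*and the upper bound holds for every $n\ge k$. Consequently,*
$$\Big(1+\frac r{150W_k}\Big)^2\le\pi(r)\le\Big(1+\frac{2r}{W_k}\Big)^2.$$

In the instances of Lemma 1, the spare seats are of no use to the cores. We now need an instance in which giving away even one seat is costly.

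**Lemma 4.** *If $s\ge1$, $0<r\le L$ and $n\ge8k$, then $\pi_n(r)\ge1+r/(20W_n)$.*

*Proof.* Write $W=W_n$. Since $q>s$ and $n\ge8k$, we have $q\ge2$ and $W\ge2s$. Put
$$t=\Big\lceil\frac{sn}{2W}\Big\rceil,\qquad D=1+\frac W{2s}\ge2,\qquad v=n-k-t.$$
Then $t\le n/4+1$, so $v\ge n/2$.

Create $m-1$ *remote* groups, each consisting of $q$ individuals at one point. The remaining *main* group consists of $L$ *hubs*, $v$ *ordinary* individuals and $t$ *outliers*. Link each ordinary individual to $q$ distinct hubs, going through the hubs cyclically. Each hub then has at least $\lfloor vq/L\rfloor\ge\lfloor v/2\rfloor$ links.

Members of different groups are at distance $n^2D$. Two distinct members of the main group are at distance

- $D$, if at least one of them is an outlier;
- $1$, if they are two hubs or a linked pair;
- $2$, otherwise.

These distances satisfy the triangle inequality.

As $q\ge2$, under any panel each outlier pays at least $D$, and each other member of the main group pays at least 1. The panel consisting of the hubs and the remote groups meets all these bounds and costs the remote groups nothing. Using $n\le2tW/s$, we get
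$$\mathrm{OPT}=L+v+tD\le n+\frac{tW}{2s}\le\frac{5tW}{2s}.\tag{8}$$

We claim that a panel $P$ containing $o$ outliers satisfies
$$\mathrm{SC}(P)-\mathrm{OPT}\ge\frac{no}{8s}.\tag{9}$$
This is clear if $o=0$. It is also clear if $P$ omits a remote individual, who then pays $n^2D$. So assume that $o\ge1$ and that the main group has exactly $L$ seats.

*Case $o\le s$.* Some hub is omitted. Each unseated ordinary individual linked to this hub has at most $q-1$ panelists at distance less than 2, so she pays at least 2. There are at least $\lfloor v/2\rfloor-(L-1)\ge n/8$ such individuals, which gives (9).

*Case $o>s$.* Fewer than $q$ non-outliers of the main group are seated, so every ordinary individual pays at least $D$. The excess cost is at least $v(D-1)\ge nW/(4s)$. Moreover, $o\le\min\{L,t\}\le W$: either $W=L$, or $W=\sqrt{sn}$ and $t=\lceil W/2\rceil\le W$. This again gives (9).

An $r$-fair distribution has $\mathbb E[o]\ge tr/n$. By (9), its expected excess cost is at least $tr/(8s)$. By (8), this is at least $\frac{r}{20W}\mathrm{OPT}$. □

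*Proof of Theorem 4.* Let $x=r/W_n$. If $x>1$, then $r\le L$ forces $W_n=\sqrt{sn}$, so $x^2=r^2/(sn)$.

We begin with the upper bound. If $x>1$, then (4) gives $\pi_n(r)\le4+x^2\le(1+2x)^2$. If $x\le1$, run SPAREREPLACE$_{W_n}$ on an optimal panel with probability $x$, and otherwise return the optimal panel. This is $r$-fair. By Theorem 2 and $W_n^2\le sn$, its price is at most $(1-x)+5x\le(1+2x)^2$.

For the lower bound, let $n\ge8k$. If $x\le25$, Lemma 4 gives $\pi_n(r)\ge1+x/20\ge(1+x/50)^2$. If $x>25$, then (7) gives $\pi_n(r)\ge x^2/3\ge(1+x/50)^2$.

The bounds on $\pi(r)$ follow because $W_n\ge W_k$ for all $n\ge k$, and $W_{8k}\le3W_k$. □

We can now answer the question of Ebadian et al.

**Corollary 1.** *For $\alpha\in(0,1)$ and $1\le q\le k$, let $F_\alpha$ be the supremum of the fairness of selection algorithms with representation at least $\alpha$.*

1. *If $q$ divides $k$, then $F_\alpha=\min\{q,\ 1/\alpha-1\}/k$.*
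2. *Otherwise, with $\beta=\alpha^{-1/2}-1$,*
$$\frac{\min\{L,\ \beta W_k/2\}}k\le F_\alpha\le\frac{\min\{L,\ 150\beta W_k\}}k.$$
*In particular, for fixed $\alpha$,*
$$F_\alpha=\Theta\Bigg(\min\Bigg\{\frac qk,\ \sqrt{\frac{k\bmod q}{k}}\Bigg\}\Bigg).$$

*Proof.* Fairness $r/k$ is achievable with representation at least $\alpha$ exactly when $\pi(r)\le1/\alpha$. By Fact 2, this requires $r\le L$. Solve for $r$ in Theorems 1 and 4, and use $q\le L<2q$ for the last statement. □

## 6 Discussion

Whether RANDOMREPLACE can be improved depends on divisibility. It is exactly optimal when $q$ divides $k$. With a single spare seat, constant representation is compatible with $r=\Theta(\min\{q,\sqrt k\})$, where the earlier guarantee required $r=O(1)$. An organizer who knows the metric and has a value of $q$ in mind therefore has a reason to avoid panel sizes that are multiples of $q$.

For $s\ge1$, we have determined the leading constant only in the two regimes of Theorem 3, and we have not optimized the constants in Theorem 4. In particular, the exact price at the threshold $r=q+s$ remains open for $q\le k/2$. For large populations, our bounds place it between $21/20$ and $4+o(1)$.

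Like RANDOMREPLACE, our algorithm needs the metric and a common value of $q$. When individuals use different values of $q$, it is unclear what should play the role of the spare seats.
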